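# The Price of Hierarchy in Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Potts Hamiltonian of Reichardt and Bornholdt has a ground state for every resolution $\gamma$, and these ground states need not be nested. We ask how much is lost if all resolutions must be read off a single dendrogram. The price of hierarchy of a network is the smallest factor within which one dendrogram can match the ground state energy at every resolution. We determine it for unweighted networks and the uniform null model. For an Erdős–Rényi graph with link probability $p\le 1/2$ and mean degree $k\to\infty$, the price is $(\frac18+o(1))\ln k$ with high probability. The constant comes from a sum rule, by which all levels of a dendrogram share one budget of entropy, and from a dendrogram that spends this budget in full. Among all networks with $N$ nodes, the largest price is of order $\ln^2N$. For Newman–Girvan modularity we obtain the same constant $1/8$ on a window of resolutions just above $\gamma=1$, provided $\ln k\ge(\ln\ln N)^4$.

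## I. Introduction

The community structure of a network is commonly reported in one of two forms: as a partition that optimizes a quality function, or as a dendrogram that is meant to display all scales at once. Reichardt and Bornholdt [1] connected the two through a Potts Hamiltonian with a resolution parameter $\gamma$. It contains the modularity of Newman and Girvan [2] and, for a uniform null model, what is now called the constant Potts model [3]. They called a network hierarchical if its ground states at different $\gamma$ are nested, and showed by example that this can fail. They also argued that structure is significant only in comparison with a random graph, and estimated the modularity of random graphs at $\gamma=1$.

Taken together, these two ideas raise a question that seems not to have been asked: how hierarchical is a random graph? Exact nesting is too fragile a criterion, since one misplaced node destroys it. We therefore measure how close the best dendrogram can come to all ground states simultaneously.

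Methods that condense a range of resolutions into a tree are in use [4, 5], but we know of no guarantee of this kind for them. For metric clustering, nesting costs only a constant factor [6, 7]. We take the term "price of hierarchy" from Arutyunova and Röglin [8], who found the exact constants for the radius and diameter objectives. For the Potts Hamiltonian, written as a nonnegative cost, Gan *et al.* [9] showed that $O(\ln N)$ partitions approximate all resolutions, but their partitions need not be nested. For random graphs, McDiarmid and Skerman [10] proved the $k^{-1/2}$ law for modularity predicted in [1]. Dense and sparse subgraphs of a prescribed density have been studied in [11, 12]. Each of these random graph results treats one scale at a time.

We first define the price and show that it is $O(\ln^2N)$ for every network. A network with a contested core shows that this order is attained. We then turn to random graphs, where we compute the ground state energy on a window of resolutions and derive a sum rule that every dendrogram obeys. A matching construction gives the price $(\frac18+o(1))\ln k$. Finally, we carry the result on the window over to modularity.

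## II. Dendrograms and the Price of Hierarchy

Networks are undirected, unweighted and simple, with $N$ nodes, $M\ge1$ links and maximum degree $\Delta$. The Hamiltonian of [1] is
$$\mathcal H=-\sum_{i<j}(A_{ij}-\gamma p_{ij})\,\delta(\sigma_i,\sigma_j).$$
Until Section VIII we take $p_{ij}=p$ and write $\lambda=\gamma p$. A group $S$ with $m(S)$ internal links has cohesion $m(S)-\lambda\binom{|S|}2$. The total cohesion of a partition $P$ is $C_\lambda(P)=-\mathcal H$, and we set $\Phi(\lambda)=\max_PC_\lambda(P)$. This is positive exactly when $\lambda<1$.

A *dendrogram* $D$ is a family of node sets that contains all singletons and in which any two sets are nested or disjoint. A *cut* of $D$ is a partition into members of $D$. Different branches may be cut at different heights. Let $\Phi_D(\lambda)$ be the maximum of $C_\lambda$ over the cuts of $D$. The *price of hierarchy* is
$$\Pi=\min_D\ \sup_{0\le\lambda<1}\ \frac{\Phi(\lambda)}{\Phi_D(\lambda)}.$$
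Energies are thus measured, as in [1], from the state in which every node stands alone.

**Theorem 1.** *Let $p\le1/2$ and $k=pN\to\infty$. With probability tending to one, the Erdős–Rényi graph $G(N,p)$ has $\Pi=(\frac18+o(1))\ln k$.*

**Theorem 2.** *Every network has $\Pi=O(\ln^2 2\Delta)$. For every large $N$, some network with $N$ nodes has $\Pi\ge c\ln^2N$, where $c>0$ is an absolute constant.*

We use two elementary properties. The first is familiar from the pruning of decision trees [13].

**Property 1.** *If $P$ and $P'$ are optimal cuts of $D$ at $\lambda<\lambda'$, then $P'$ refines $P$.*

The common refinement $P\wedge P'$ and the common coarsening $P\vee P'$ are cuts of $D$, and together they have the same groups as $P$ and $P'$ together. If $\pi$ counts the pairs of nodes inside groups, optimality gives
$$0\ge C_\lambda(P\vee P')-C_\lambda(P)=C_\lambda(P')-C_\lambda(P\wedge P')\ge(\lambda'-\lambda)\,[\pi(P')-\pi(P\wedge P')].$$
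Hence $P'=P\wedge P'$.

For the second property put $\kappa=\lambda/(1-\lambda)$. The quantity $C_\lambda(P)/(1-\lambda)$ gives weight $1$ to internal links and weight $-\kappa$ to internal non-links. Therefore $F=\Phi/(1-\lambda)$ and $F_D=\Phi_D/(1-\lambda)$ are continuous and nonincreasing, and both are constant once $\kappa>M$. The function $F$ falls from $M$ to $\omega$, the largest number of links inside a partition into cliques.

**Property 2.** *Suppose $F$ falls by a factor at most $2^K$ on an interval of resolutions, where $K\ge1$ is an integer. Then there are at most $K$ resolutions in $(0,1)$ such that $\Phi_D\ge c\Phi$ at these implies $\Phi_D\ge c\Phi/2$ on the whole interval.*

We may assume that the interval is closed and ends before $1$. Take as the $l$-th resolution the last point at which $F$ is at least $2^{-l}$ times its initial value, and use the monotonicity of $F_D$.

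## III. A Dendrogram for Every Network

The plan is to give each resolution a random share of the nodes. This fails when a ground state depends on a few nodes, as in a star. We show that stars or cliques are then already good enough.

**Proposition 3.** *For every $u\in(0,1/3]$ there is $c(u)>0$ with the following property. Given a network and $K$ resolutions in $(0,1)$, some dendrogram satisfies $\Phi_D\ge c(u)K^{-2}\Phi$ at each of them, and its non-singleton members cover at most $4uN+O_u(1)$ nodes.*

*Proof.* Color the nodes independently. The colors "star" and "clique" each have probability $u$, each of the colors $1,\dots,K$ has probability $u/K$, and the remaining nodes stay uncolored. We build a separate part of $D$ in each color.

*Sampling a ground state.* Fix a ground state at $\lambda$ and consider only its groups of size $s\ge2$. Inside these groups let $w_{ij}=1$ for links and $w_{ij}=-\kappa$ for non-links. The normalized adhesions $a_i=\sum_jw_{ij}$ are nonnegative, since otherwise node $i$ would do better alone. Equivalently, every node has at least $\lambda(s-1)$ neighbors in its group. Also $a_i\le s$ and $\sum_ia_i=2F$.

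Keep each node with probability $\rho$, and let $X$ be the total weight of the pairs kept. Its mean is $\rho^2F$ and its variance is at most $\rho^3\sum a_i^2+\rho^2W$, where $W=\sum_{i<j}w_{ij}^2$. By Chebyshev's inequality,
$$\Pr\left(X<\tfrac12\rho^2F\right)\le\frac{8s_{\max}}{\rho F}+\frac{4W}{(\rho F)^2}.\tag{1}$$

Define $B=\sum_{\text{groups}}s\min(s,1+\kappa)$, so that $s_{\max}\le B$. A group with $m$ links has at most $m/\kappa$ non-links, so it contributes at most $(1+\kappa)m$ to $W$. If it has a non-link, then $a_i\ge0$ forces $1+\kappa\le s$. If it has none, it contributes $m$. In both cases the contribution is at most $s^2\min(s,1+\kappa)$, and hence $W\le B^2$.

Call a resolution *rich* if $F\ge RK^2B$, where the constant $R=R(u)$ is chosen below. If the $l$-th resolution is rich, put into $D$ the intersections of its groups with color $l$. By (1), all rich resolutions obtain $F_D\ge u^2F/(2K^2)$, except with total probability at most $8/(uR)+4/(uR)^2$. For the other resolutions it suffices to arrange that $F_D\ge c'(u)B$.

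*Resolutions $\lambda>1/2$.* A node has at most $(s-1)/(1+\kappa)$ non-neighbors in its group. Greedy coloring of the complement therefore splits the group into $\chi\le1+(s-1)/(1+\kappa)$ cliques. Here $\chi\le3s/4$ and $\chi\le2s/\min(s,1+\kappa)$, so the cliques contain at least
$$\frac s2\Big(\frac s\chi-1\Big)\ge\frac{s\min(s,1+\kappa)}{16}$$
links. Thus $B\le16\omega$.

Intersect an optimal clique partition with the color "clique" and put the resulting sets into $D$. Inequality (1) applies with $F=W=\omega$ and $s_{\max}\le2\sqrt\omega$. If $\omega\ge R$, we obtain $F_D\ge u^2\omega/2$ at all resolutions, except with probability at most $16/(u\sqrt R)+4/(u^2R)$. If $\omega<R$, a single link in $D$ suffices, and the next step provides one.

*Resolutions $\lambda\le1/2$.* Take a maximal matching and call its links seeds. In rounds $r=3,4,\dots$, each seed in turn acquires, if it can, one unused node adjacent to one of its two ends. Let $z_1\ge z_2\ge\dots$ be the final sizes of these clusters. After round $r$ they cover $Z_r=\sum_j\min(z_j,r)$ nodes.

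Take $r=\lfloor1/\lambda\rfloor$, so that $r\ge2$ and $r\lambda\ge2/3$. If a node is uncovered after round $r$, all its neighbors are seed nodes of clusters that have reached size $r$. There are at most $2Z_r/r$ such seed nodes. A ground state group of size $s$ with an uncovered node contains at least $\lambda s/2$ of them. Such groups therefore have total size at most $6Z_r$, and the other groups have total size at most $Z_r$. Since $1+\kappa\le2$, we get $B\le14Z_r$.

Say that a cluster *survives* if both its seed nodes and at least a fraction $u/2$ of its acquired nodes have the color "star". These events are independent and have probability at least $u^3/2$. Compare them with an infinite Bernoulli sequence and apply the strong law of large numbers. This gives $c_0=c_0(u)>0$ such that, with probability at least $c_0$, for every $j$ at least $c_0j$ of the first $j$ clusters survive.

For each survivor, put into $D$ its seed and the sets obtained by adding its star-colored acquired nodes one at a time. These sets are connected. A connected set of size $2\le s\le r$ has cohesion at least $(s-1)(1-\lambda s/2)\ge s/4$. Summation by parts gives, for all $\lambda\le1/2$ at once,
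$$\Phi_D(\lambda)\ge\frac u8\sum_{j\text{ survives}}\min(z_j,r)\ge\frac{uc_0}8Z_r\ge\frac{uc_0}{112}B.$$

Finally, more than $4uN+R$ nodes are colored with probability at most $1/R$, again by Chebyshev's inequality. Choose $R$ so large that all the exceptional probabilities sum to less than $c_0$. Then some coloring has all the required properties. ∎

A maximal matching has at least $M/(2\Delta)$ links, so $F$ falls by a factor at most $2\Delta$ on $[0,1)$. Property 2 and Proposition 3 now give the upper bound in Theorem 2.

## IV. A Network with a Contested Core

The factor $K^2$ arose because a share $1/K$ of the nodes holds a share $1/K^2$ of the pairs. We now construct a network in which $K$ resolutions really have to share one set of nodes.

Let $K$ be large, and put $n_0=2^{30K}$, $\eta_j=2^{j-K-1}$ and $\varepsilon_j=16^{j-2K}$ for $j=1,\dots,K$. Take a core of $n_0$ nodes and $K$ blocks of $2^{7K}n_0$ nodes each, so that $N\le2^{38K}$. Draw links independently with probability

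- $1/2$ inside the core,
- $1/2+\eta_j$ between the core and block $j$,
- $1/2-\varepsilon_j$ inside block $j$,
- $0$ between different blocks.

By Hoeffding's inequality and a union bound over at most $N^N$ partitions, in some outcome the number of internal links of every partition is within $n_0^2$ of its mean. Fix this network.

Suppose a group has $\tau n_0$ nodes in the core and $\beta_jn_0$ nodes in block $j$, and let $\beta=\sum_j\beta_j$. At $\lambda_i=1/2+\varepsilon_i$ the total cohesion of any partition is $n_0^2\,(\sum_{\text{groups}}f_i+O(1))$, where
$$f_i=\tau\sum_j\eta_j\beta_j-\frac12\sum_j\varepsilon_j\beta_j^2-\frac12\sum_{j<l}\beta_j\beta_l-\frac{\varepsilon_i}2(\tau+\beta)^2 .$$
Put $V_i=\eta_i^2/\varepsilon_i\ge4^{2K-1}$. The group with $\tau=1$, $\beta_i=\eta_i/(2\varepsilon_i)=2^{7K-3i-2}$ and no other block has $f_i\ge V_i/4-1$. Hence $\Phi(\lambda_i)\ge n_0^2V_i/5$.

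Now let $D$ be any dendrogram. Call a member of $D$ *significant* if $f_i>\tau V_i/K^2$ for some $i$. With $\beta_*=\max_j\beta_j$ we have
$$f_i\le\tfrac12\tau\beta-\tfrac14\beta(\beta-\beta_*).$$
A significant set therefore has $\beta>2V_i/K^2>4$ and $\beta-\beta_*<2$. So exactly one of its $\beta_j$ exceeds $2$, and we call this $j$ its type. Nested significant sets have the same type, so significant sets of different types are disjoint. If the sets of type $j$ cover $\tau_jn_0$ core nodes, then $\sum_j\tau_j\le1$.

For a significant set of type $j$ and any $i$, maximizing over $\beta_j$ gives
$$f_i\le\frac{\tau^2\eta_j^2}{2(\varepsilon_j+\varepsilon_i)}+\tau\le\frac12\,4^{-|i-j|}\tau^2V_i+\tau .$$
Summing over the groups of a cut, we find
$$\frac{\Phi_D(\lambda_i)}{n_0^2}\le\frac{V_i}2\Big(\sum_j2^{-|i-j|}\tau_j\Big)^2+\frac{V_i}{K^2}+O(1).$$
The sum in parentheses has average at most $3/K$ over $i$. For some $i$ the right side is thus at most $6V_i/K^2$, and $\Pi\ge K^2/30$.

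Adding isolated nodes does not lower the price. For a given large $N$ we may therefore take $K=\lfloor(\log_2N)/38\rfloor$, which completes the proof of Theorem 2.

## V. Ground States of Random Graphs

From now on the network is $G(N,p)$ with $p\le1/2$. We write $k=pN$, $L=\ln k$ and $v=p(1-p)$. All limits are taken as $k\to\infty$, and "with high probability" refers to this limit. Resolutions above $\gamma=1$ are parametrized by
$$\lambda(t)=p+\varepsilon(t),\qquad\varepsilon(t)=\sqrt{ve^t/N},\qquad\alpha(t)=\frac v{\varepsilon(t)}=\sqrt{vN}\,e^{-t/2}.$$
This corresponds to $\gamma(t)=1+\sqrt{(1-p)e^t/k}$. The *window* is the range
$$t_-=L^{1/3}\le t\le L-L^{1/3}=t_+.$$
In the window, $\varepsilon/p\to0$ and $\alpha$ exceeds every power of $L$. The aim of this section is to show that, with high probability and uniformly in the window,
$$\Phi(\lambda(t))=\left(\tfrac12+o(1)\right)N\,t\,\alpha(t).\tag{2}$$

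**Lemma 4.** *Let $\ell(s)=\ln(e^2N/s)$. With high probability every set $S$ of $s$ nodes satisfies*
$$m(S)-p\tbinom s2\le s\left(\sqrt{vs\,\ell(s)}+4L\right).$$

*Proof.* For $s\ge LN/k$ we have $\ell(s)\le4L$, and Bernstein's inequality bounds the failure probability of one set by $e^{-s\ell(s)}$. There are at most $(eN/s)^s$ sets, so the total is at most $\sum_{s\ge2L}e^{-s}$. For $y=ks/N<L$, the expected number of $s$-sets with at least $4Ls$ links is at most
$$\left[\frac{ek}y\Big(\frac{ey}{8L}\Big)^{4L}\right]^s\le\left[ek\,(e/8)^{4L}\right]^s,$$
and the last bracket tends to zero. ∎

The function $s\ell(s)$ is increasing for $s\le N$. Hence, for $t\ge0$,
$$\text{a group of size }s\le Ne^{-t}\text{ has cohesion at most }s\left(\alpha(t)\sqrt{t+2}+4L\right)\text{ at every }\lambda\ge p.\tag{3}$$
For larger groups $\ell(s)\le t+2$, and $\sqrt{vs\ell}-\varepsilon s/2\le\alpha\ell/2$. It follows that
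$$\Phi(\lambda(t))\le N\left(\tfrac12(t+3)\alpha(t)+5L\right),\qquad\Phi(p)\le2N\sqrt k.\tag{4}$$
This gives the upper bound in (2).

To build a dendrogram we shall look for dense groups inside groups that were themselves chosen after inspecting the graph. We therefore need a lower bound that holds in *every* large set. Put $h=L^{1/4}$.

**Lemma 5.** *Fix $\eta\in(0,1)$. With high probability the following holds for all integers $s\ge e^h/p$ and $n\ge se^{h/2}$. Every set of $n$ nodes contains a set of $s$ nodes with link density at least $p+(2-\eta)\sqrt{v\ln(n/s)/s}$.*

The proof boosts a weak second moment bound by concentration, following Frieze [14], and organizes the second moment by overlap matrices, as in [15]. We use two standard inequalities for independent links.

- *Talagrand* [16, Section 7.7]. Suppose $Y$ changes by at most one when one link is changed, and $Y\ge m$ is always certified by $m$ links. Then $\Pr(Y\le m-x\sqrt m)\Pr(Y\ge m)\le e^{-x^2/4}$.
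- *Finner* [17]. Suppose each event of a finite family has probability at most $\xi$, and each pair of nodes influences at most a fraction $\varphi$ of the events. Then they all occur with probability at most $\xi^{1/\varphi}$.

*Proof.* Put $q=\lfloor n/(L^2s)\rfloor$, $n'=qs$, $b=\binom s2$ and $\delta=2\sqrt{v\ln q/s}$. Then $q\to\infty$, $\ln q=(1-o(1))\ln(n/s)\le L$ and $\delta/p\to0$. Call an $s$-set *dense* if it has at least $(p+\delta)b$ links. By the standard binomial tail estimates, this has probability
$$e^{-(1+o(1))\delta^2b/(2v)}=q^{-(1+o(1))s}.$$

*Second moment.* Fix a set of $n'$ nodes, and let $Z$ count its ordered partitions into $q$ dense $s$-sets. For two ordered partitions $(S_\mu)$ and $(S'_\nu)$ into $s$-sets, put
$$y_{\mu\nu}=|S_\mu\cap S'_\nu|/s,\qquad r_\mu=\sum_\nu y_{\mu\nu}^2,\qquad r'_\nu=\sum_\mu y_{\mu\nu}^2.$$
Apply the exponential Markov inequality to the $2q$ centered link counts, with multipliers $\theta_\mu=\delta/(v(1+r_\mu))$ and $\theta'_\nu=\delta/(v(1+r'_\nu))$. All multipliers tend to zero, and $S_\mu$ and $S'_\nu$ share at most $y_{\mu\nu}^2b$ pairs. Using $2\theta\theta'\le\theta^2+\theta'^2$, the logarithm of the moment generating function is at most
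$$(1+o(1))\frac{vb}2\Big[\sum_\mu\theta_\mu^2(1+r_\mu)+\sum_\nu\theta_\nu'^2(1+r'_\nu)\Big].$$
So all $2q$ sets are dense with probability at most $q^{-(1-o(1))sE}$, where
$$E=\sum_\mu\frac1{1+r_\mu}+\sum_\nu\frac1{1+r'_\nu}.$$

Call a cell $(\mu,\nu)$ *heavy* if $y_{\mu\nu}\ge1/\ln q$, and let $w$ be the number of nodes in heavy cells. If the heavy cells of a row or column have total mass $z$, then its value of $r$ is at most $z^2+1/\ln q$. Hence $r/(1+r)\le z/2+1/\ln q$, and summing gives $sE\ge2n'-w-o(n')$. The joint probability thus exceeds the product of the two separate probabilities by a factor at most $q^{w+o(n')}$.

Now fix the first partition and choose the second uniformly. Replacing it by independent uniform labels costs a factor at most $e^{n'}$. Each row has at most $\ln q$ heavy cells, so there are $e^{O(q\ln^2q)}=e^{o(n')}$ choices for the heavy cells. There are at most $2^{n'}$ choices for the $w$ nodes, and each lands in a heavy cell with probability at most $(\ln q)/q$. A given value of $w$ therefore has probability at most $q^{-w+o(n')}$. It follows that
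$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge q^{-o(n')}.$$

*Concentration.* Let $Y$ be the largest number of internal links of a partition of the $n'$ nodes into $s$-sets. Apply Talagrand's inequality with $m=\lceil(p+\delta)qb\rceil\le2pqb$ and $x\sqrt m=\eta\delta qb/4$. Then $x^2\ge\eta^2n'(\ln q)/64$, so
$$\Pr\big(Y\le(p+(1-\eta/4)\delta)\,qb\big)\le q^{-\eta^2n'/256+o(n')}\le e^{-n'}.$$
Outside this event, some group of the partition has the density claimed in the lemma.

*All sets at once.* If a given $n$-set contains no such group, then none of its $n'$-subsets does. A pair of nodes lies in a fraction at most $(n'/n)^2$ of these subsets. By Finner's inequality the probability is at most $e^{-n^2/n'}\le e^{-L^2n}$. There are at most $e^{(L+1)n}$ sets of size $n$, and summing over $s\le n$ and $n\ge e^h$ gives $o(1)$. ∎

We may let $\eta$ tend to zero slowly. Say that a group has *depth* $x$ if its size is $s=\lceil Ne^{-x}\rceil$. Suppose that $x\le L-h$, and that a set of $n$ nodes satisfies $\ln(n/s)\ge(1-o(1))g$ with $g\ge h$. As in Bollobás's coloring argument [18], we apply Lemma 5 repeatedly and remove groups of depth $x$ until fewer than $n/L^2$ nodes remain. We call this an *extraction with entropy $g$*.

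Each extracted group has density at least $p+(2-o(1))\sqrt{vg/s}$. Its cohesion per node at $\lambda(t)$ is therefore at least
$$\alpha(t)\,g\left(y-\tfrac12y^2-o(1)\right),\qquad y=\frac{e^{(t-x)/2}}{\sqrt g},\tag{5}$$
uniformly for bounded $y$. Extracting from the whole network with $x=t-\ln t$ and $g=t$ gives $y=1$. This proves the lower bound in (2).

## VI. A Sum Rule for Dendrograms

At a single resolution, the Potts energy is a log-likelihood of a planted partition model up to scale and shift [19]. Integrated along a dendrogram, it becomes the log-likelihood ratio of a hierarchical random graph in the sense of Clauset, Moore and Newman [20]. The identity behind this is the representation of the logarithmic score as a mixture of threshold losses [21]. In pure noise, the log-likelihood ratio cannot much exceed the entropy of the family of models being fitted.

Write $r_D(t)=\Phi_D(\lambda(t))/\Phi(\lambda(t))$ for the fraction of the optimum that $D$ retains.

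**Proposition 6.** *With high probability, for every dendrogram $D$ and every $T$ in the window,*
$$\int_{t_-}^Tt\,r_D(t)\,dt\le(4+o(1))\,T.\tag{6}$$

*Proof.* Divide the window into $\lceil L^2\rceil$ equal steps of length $\tau\le1/L$, with grid points $t_l=t_-+l\tau$. Since $r_D\le1$, it suffices to treat a grid point $T=t_I$. Put $\lambda_l=\lambda(t_l)$ and $\lambda_{-1}=p$.

Take optimal cuts of $D$ at $\lambda_0,\dots,\lambda_I$. They are nested by Property 1. Break every group of size below $Ne^{-T}$ into singletons, and call the resulting nested partitions $P_0,\dots,P_I$. By (3),
$$C_{\lambda_l}(P_l)\ge\Phi_D(\lambda_l)-N\left(\alpha(T)\sqrt{T+2}+4L\right).\tag{7}$$

To any such chain attach link probabilities $\hat p_{ij}=\lambda_l$, where $l$ is the last level at which $i$ and $j$ share a group, and $l=-1$ if there is none. The log-likelihood ratio of this model against $G(N,p)$ is
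$$\Lambda=\sum_{i<j}\int_p^{\hat p_{ij}}\frac{A_{ij}-\lambda}{\lambda(1-\lambda)}\,d\lambda=\sum_{l=0}^I\int_{\lambda_{l-1}}^{\lambda_l}\frac{C_\lambda(P_l)}{\lambda(1-\lambda)}\,d\lambda\ \ge\ \sum_{l=0}^Iw_l\,C_{\lambda_l}(P_l),\tag{8}$$
where $w_l=\int_{\lambda_{l-1}}^{\lambda_l}d\lambda/(\lambda(1-\lambda))$. For a fixed chain, $\mathbb Ee^\Lambda=1$.

Next we count the chains. There are at most $n_1=\lfloor(I+1)e^T\rfloor$ non-singleton groups, counted once for each level at which they occur. Since $T\le t_+$, we have $n_1=o(N)$. A chain is determined by naming the deepest such group of every node and the parent of every such group, with "none" allowed. The number of chains is therefore at most
$$(n_1+1)^{N+n_1}=e^{(1+o(1))NT}.$$
By Markov's inequality, every chain has $\Lambda\le(1+o(1))NT$, except with probability $e^{-N}$. This allows a union bound over the grid points $T$.

The weights satisfy $\sum_lw_l=(1+o(1))/\alpha(T)$, so the error term in (7) contributes only $o(NT)$ to (8). For $l\ge1$ we have $w_l=(1+o(1))\,\tau/(2\alpha(t_l))$. Dropping the nonnegative term $w_0\Phi_D(\lambda_0)$ and inserting (2) gives
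$$\frac N4\sum_{l=1}^I\tau\,t_l\,r_D(t_l)\le(1+o(1))NT.$$
On $[t_l,t_{l+1}]$ the function $\Phi_D$ does not increase, while $\Phi$ changes by a factor $1+o(1)$. The first step contributes at most $\tau T$ to the integral. This proves (6). ∎

At $T=t_+$, the left side of (6) is at least $(\frac12-o(1))L^2\inf_tr_D(t)$. Every dendrogram therefore has $r_D\le(8+o(1))/L$ somewhere in the window, which is the lower bound in Theorem 1.

The loss is not confined to exceptional resolutions. Integrating (6) by parts gives $\int_{t_-}^{t_+}r_D\,dt\le3\ln L$ for large $k$. A dendrogram can thus retain a fixed fraction of the optimum only on a set of length $O(\ln L)$, in a window of length about $L$. This applies to the output of recursive bi-partitioning, of greedy agglomeration, and of any other method that returns a tree.

## VII. An Optimal Dendrogram for Random Graphs

The sum rule suggests how to proceed. The entropy available down to depth $t_+$ is about $L$ per node, and every node should spend all of it. We let each node skip to a starting depth spread uniformly over the window, and then split at short intervals. Fix small constants $u>0$ and $y_0>0$.

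*Outside the window.* With high probability $M\ge p\binom N2-N\sqrt k$. Define $\xi_0$ by $\xi_0\binom N2=2N\sqrt k$. At $\lambda=p-\xi$ with $\xi\ge\xi_0$, the whole network as one group has cohesion at least $\xi\binom N2-N\sqrt k$. By (4), $\Phi\le\xi\binom N2+2N\sqrt k$. Including the full node set in $D$ therefore secures a quarter of the optimum for $\lambda\le p-\xi_0$.

On $[p-\xi_0,\lambda(t_-)]$, the function $\Phi$ falls from at most $4N\sqrt k$ to at least $N\alpha(t_-)$. On $[\lambda(t_+),1)$, the function $F$ falls from $O(NL\alpha(t_+))$ to $\omega$. Here $\omega\ge N/4$, because with high probability there is no independent set of size $N/2$, so a maximal matching covers half the nodes.

On both intervals $F$ thus falls by a factor $e^{O(L^{1/3})}$. By Property 2 and Proposition 3, a dendrogram on at most $5uN$ nodes retains a fraction of order at least $L^{-2/3}$ on both. This is much more than $8/L$.

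*Inside the window.* From the remaining nodes form $J=\lceil L^2\rceil$ disjoint classes of size $\lfloor(1-5u)N/J\rfloor$. Give class $j$ the starting depth $x_j=2h+jL/J$, and use only depths up to $L-h$.

In class $j$, extract groups of depth $x_j$. This extraction has entropy $x_j$, since $\ln J=o(h)$. Inside each of these groups extract groups of depth $x_j+h$, inside those extract groups of depth $x_j+2h$, and so on. These later extractions have entropy $h$. Each step loses a fraction at most $L^{-2}$ of the nodes, so every generation covers all but a fraction $1/L$ of its class. Add all these groups to $D$.

Fix $t$ in the window and let $\mathcal I=[-2\ln2,\,-2\ln y_0]$. We form a cut from two kinds of groups.

1. Take the first generation of all classes with $x_j\in t-\ln t+\mathcal I$. Here (5) applies with $g=(1+o(1))t$.
2. For each $i=1,\dots,\lfloor t/h\rfloor-3$, take the groups of depth $x_j+ih$ in all classes with $x_j+ih\in t-\ln h+\mathcal I$. Here (5) applies with $g=h$.

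These ranges of $x_j$ lie inside $[2h,L-h]$, and so do the depths used. The ranges are pairwise disjoint because $h\gg\ln L$. The chosen groups are therefore disjoint, and we complete the cut with singletons.

In each range, $y$ runs over $[y_0,2]$ up to $o(1)$, with $|dx|=2\,dy/y$. The classes carry $(1-5u-o(1))N/L$ covered nodes per unit of depth. Summing (5) over a range is thus a Riemann sum, and the range contributes at least
$$(1-5u-o(1))\,\frac NL\,\alpha(t)\,g\int_{y_0}^2\Big(y-\frac{y^2}2\Big)\frac{2\,dy}y\ \ge\ (1-5u-o(1))(2-2y_0)\,\frac NL\,\alpha(t)\,g .$$
The single range of the first kind has $g=(1+o(1))t$. The $(1-o(1))t/h$ ranges of the second kind have $g=h$ each. The values of $g$ add up to $(2+o(1))t$, and comparison with (2) gives
$$r_D(t)\ge(1-5u)(1-y_0)\,\frac{8-o(1)}L$$
uniformly in the window. Since $u$ and $y_0$ are arbitrary, Theorem 1 follows.

## VIII. Extension to Newman–Girvan Modularity

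Now take the null model $p_{ij}=k_ik_j/2M$, where $k_i$ is the degree of node $i$. Then $-\mathcal H/M$ is the modularity at resolution $\gamma$ in the convention of [1].

**Corollary 7.** *Let $p\le1/2$, $k\to\infty$ and $\ln k\ge(\ln\ln N)^4$. Consider the resolutions $\gamma(t)$ with $t_-+1\le t\le t_+-1$. With high probability, the price of hierarchy of $G(N,p)$ for modularity over this range is $(\frac18+o(1))\ln k$. Over any larger range it is at least as large.*

*Proof.* By Chernoff's bound, with high probability all degrees equal $k(1+O(\zeta))$, where $\zeta=\sqrt{(\ln N)/k}$. Hence $p_{ij}=p(1+O(\zeta))$ for all pairs. In the window,
$$\frac{\zeta p}{\varepsilon(t)}\le\sqrt2\,\exp\left(\tfrac12\big(L^{1/4}-L^{1/3}\big)\right)\to0.$$
So there is $\delta=o(1)$ such that $\lambda(t-\delta)\le\gamma(t)p_{ij}\le\lambda(t+\delta)$ for all pairs and all $t$ in the range. For every partition, $-\mathcal H$ then lies between $C_{\lambda(t+\delta)}$ and $C_{\lambda(t-\delta)}$. Equation (2), the sum rule (6) and the construction of Section VII therefore carry over, up to factors $1+o(1)$. ∎

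The more common convention for modularity includes the terms $i=j$. This shifts all energies by $O(k)$, which is $o(\Phi/L)$ in the window, so the corollary holds in that convention too.

## IX. Conclusion

We have measured how much of the ground state energy a single dendrogram can retain at all resolutions. For unweighted networks with the uniform null model, a fraction of order $1/\ln^2N$ is always possible, and some networks allow no more. A random graph with $p\le1/2$ and large mean degree allows $(8+o(1))/\ln k$. Its price comes from resolutions slightly above $\gamma=1$. There each ground state uses the full freedom of assigning nodes to groups, whereas the levels of a tree must divide this freedom among themselves.

This supplies a null expectation for the comparison of resolutions proposed in [1]. Asymptotically, pure noise has ground states that no tree can follow even approximately. A failure of nesting is therefore not by itself evidence of overlapping communities.

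The results are asymptotic: $\frac18\ln k$ exceeds one only for $k$ of about $3000$, so the leading term is not a numerical estimate for small networks. Our dendrograms are also existence results and do not come with efficient algorithms. For the degree-based null model, the price outside the window and the worst case over all networks remain open.
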